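# Attribute Inference in Machine Learning: Analyzing the Unavoidable Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on sensitive records may reveal who was in the training set, and it may help an attacker guess a hidden attribute of someone who was. The first risk cannot be made negligible: every accurate learner on $n$ records concedes membership advantage $\Omega(1/n)$. Yeom, Giacomelli, Fredrikson and Jha suggested that attribute inference is the harder attack. They left open how the two compare when the attribute attacker must beat the best guess available without the model.

This paper determines how much attribute advantage is unavoidable. Suppose that the conditional law of the attribute lies in a class $\mathcal F$ that has polynomial entropy and is closed under noise, and that the learner must estimate this law. If $\mathcal F$ is totally bounded in the supremum norm, the optimal advantage is $e^{-\Omega(n)}$. Otherwise it is $n^{-2+o(1)}$. No rate in between occurs. If protection is also required for populations outside $\mathcal F$, the optimum on an infinite domain is $\Theta(1/n)$, as for membership. The upper bounds need no margin condition and hold against unbounded adversaries who know every other record. They also yield a preprocessing step that protects the attribute under any training algorithm, including a malicious one.

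## 1 Introduction

Membership inference [1] asks whether a given record was used to train a model. Attribute inference [2] asks for a missing field of a record that was. Yeom et al. [3] formalized both attacks and related them to overfitting. They gave two definitions of attribute advantage. The first compares an attacker's success on members with its success on non-members, and they connected it to membership advantage by reductions in both directions. As they observed, an attacker can score under this definition by failing on purpose on non-members.

Their second definition [3, Definition 6] compares the attacker with a Bayes-optimal simulator that knows the population but never sees the model. It measures whether the model improves anyone's guess. They left its analysis, and its relation to membership inference, as future work. Later experiments found that attribute attacks often fail where membership attacks succeed [4], and often do no better than imputation [5].

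For a single algorithm the attacks are easy to separate, since the algorithm can ignore the attribute and publish everything else. We study the case in which the attribute must be *learned*. The learner has to estimate its conditional law, which lies in a known class $\mathcal F$. At any sufficiently small fixed error, the least worst-case advantage is as follows (Theorem 6).

| Attack | Populations to be protected | Optimal advantage |
|---|---|---|
| Membership | those in $\mathcal F$ | $\Theta(1/n)$ |
| Attribute | all, on an infinite domain | $\Theta(1/n)$ |
| Attribute | those in $\mathcal F$, if $\mathcal F$ is not totally bounded | $n^{-2+o(1)}$ |
| Attribute | those in $\mathcal F$, if $\mathcal F$ is totally bounded | $e^{-\Omega(n)}$ |

The first row is a standard hybrid argument [6]. That argument is the usual reason why private data analysis does not aim for the negligible advantage of cryptography. To our knowledge, $O(1/n)$ was also the best general bound available for the last two rows.

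**Negligible advantage.** A small amount of evidence changes the best guess only for people whose possible attribute values are nearly tied. We construct learners that, with overwhelming probability, never distinguish between tied values, although they are not told where the ties are. *For contingency tables and Lipschitz classes, advantage $\gamma$ costs only a factor $\log(1/\gamma)$ in sample size* (Theorem 1). For logistic regression, the sample size is polynomial in the dimension and in $\log(1/\gamma)$ (Theorem 2).

**General classes.** For decision trees and infinite-dimensional linear predictors, some ties are too rare to locate. We give a learner whose output depends on only polylogarithmically many tied records, each with weight about $1/n$. *Its attribute advantage is $\tilde O(n^{-2})$ for every class of polynomial entropy* (Theorem 3).

**Unavoidable attacks.** Whenever $\mathcal F$ is not totally bounded, a tie can be hidden at a point on which the learner relies. *Every accurate learner then concedes advantage $n^{-2-o(1)}$* (Theorem 5). If the population may lie outside $\mathcal F$, ties can be hidden at half of all points, and the advantage is $\Omega(1/n)$ (Theorem 4).

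**Summary.** When the defender can model the attribute, attribute inference is either quadratically or exponentially harder than membership inference. When the defender cannot, the two attacks have the same optimal rate.

## 2 Background

### 2.1 Notation and preliminaries

A record is a pair $z=(v,t)$. The sensitive attribute $t$ lies in $[m]$, with $m\ge2$ fixed, and $v\in V$ holds all other fields, including any response. A population is $D=(\mu,f)$, where $\mu$ is the law of $v$ and $f(v)$ is the probability vector of $t$ given $v$. To avoid measurability issues, $\mu$ has countable support. We make no other assumption on it.

A learner $A$ receives $S\sim D^n$. Its output $A_S$ includes a function $\hat f:V\to[0,1]^m$. Fix a nonempty class $\mathcal F$ of conditional laws and $0<\alpha\le1$.

**Definition 1 (Accuracy).** The learner is *$\alpha$-accurate* if $\mathbb E\,\mathbb E_{v\sim\mu}\|\hat f(v)-f(v)\|_1\le\alpha$ for every $\mu$ and every $f\in\mathcal F$.

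Section 6 shows that solving this task suffices for any other learning task with a bounded loss.

An *$\eta$-cover* on $v_1,\dots,v_n$ is a set $\mathcal C\subseteq\mathcal F$ such that every $f\in\mathcal F$ has some $g\in\mathcal C$ with $\max_i\|f(v_i)-g(v_i)\|_1\le\eta$. Let $H(\eta,n)$ be the logarithm of the smallest cover size, maximized over the points. We use three properties of classes.

- $\mathcal F$ has *polynomial entropy* if, for some $C$, $H(\eta,n)\le C(\eta^{-1}\log n)^C$ for all $\eta\le1$ and $n\ge2$.
- $\mathcal F$ is *totally bounded* if it has a finite cover at every scale in the metric $\sup_{v}\|f(v)-g(v)\|_1$.
- $\mathcal F$ is *closed under noise* if $v\mapsto f(v)\Lambda$ belongs to $\mathcal F$ for every $f\in\mathcal F$ and every $m\times m$ stochastic matrix $\Lambda$.

A $[0,1]$-valued class of fat-shattering dimension $k$ at scale $\eta/4$ has a uniform $\eta$-cover on $n$ points of logarithmic size $O((k+1)\log^2(n/\eta))$ [7]. So polynomial entropy holds whenever the fat-shattering dimension of each coordinate is polynomial in $1/\eta$. Closure under noise says that the class still applies if the attribute is recorded with random errors. Only our lower bounds use it, and closing a class under noise preserves the other two properties.

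Write $d_n(g)=\frac1n\sum_i\|g(v_i)-f(v_i)\|_1$. Symmetrization and the finite-class Rademacher bound give, for any data-dependent $g\in\mathcal F$,

$$\mathbb E\,\mathbb E_{v\sim\mu}\|g(v)-f(v)\|_1\le \mathbb E\,d_n(g)+2\eta+6\sqrt{H(\eta,n)/n}.\tag{1}$$

### 2.2 Attacks and advantage

Adversaries know $A$, $n$ and $D$, see all of $A_S$, and are computationally unbounded. Let $i$ be uniform in $[n]$.

**Definition 2 (Membership advantage [3]).** $\mathsf{Adv}^{\mathsf M}(A,n,D)$ is the total variation distance between $(z_i,A_S)$ and $(z,A_S)$, where $z\sim D$ is independent of everything else.

**Definition 3 (Attribute advantage [3, Definition 6]).**

$$\mathsf{Adv}^{\mathsf A}(A,n,D)=\sup_{\mathcal A}\Pr[\mathcal A(v_i,A_S)=t_i]-\mathbb E_{v\sim\mu}\max_a f_a(v).$$

Our lower bounds use Definition 3. Our upper bounds hold for the larger *informed advantage*. Here the adversary also receives $i$, all other records, and the value of an arbitrary fixed function $\varphi(v_i,t_i)$. The baseline is the best guess from $v_i$ and $\varphi(v_i,t_i)$. In particular, if $t$ is a tuple of fields, each field is protected against an adversary who knows the others.

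### 2.3 Ties and influence

For the upper bounds we condition on $v_1,\dots,v_n$. The attributes $t_i$ are then independent with laws $p_i=f(v_i)$. Let $Q_t$ be the law of the output on $t=(t_1,\dots,t_n)$. Given thresholds $\rho_i$, call a pair of distinct values $\{a,b\}$ a *tie at $i$* if $|p_i(a)-p_i(b)|\le\rho_i$.

Busa-Fekete et al. [8] showed that randomized response gives no advantage away from ties. We need the following general form of this observation.

**Lemma 1.** *Suppose that there are functions $w_i\ge0$ such that, whenever $t$ and $t'$ differ only at $i$:*

1. *$Q_t\le(1+\rho_i)Q_{t'}$;*
2. *if $\{t_i,t_i'\}$ is a tie at $i$, then $\mathrm{TV}(Q_t,Q_{t'})\le w_i(t)+w_i(t')$.*

*Then the informed advantage, conditioned on the $v_i$, is at most $\frac mn\,\mathbb E\sum_iw_i(t)$.*

*Proof.* Fix $i$ and the other attributes. Write $p=p_i$, and let $Q^a,w^a$ correspond to $t_i=a$. Fix a value of $\varphi$, and let $a$ be the most likely attribute consistent with it. This value of $\varphi$ contributes at most

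$$\sum_b\int\big(p(b)\,dQ^b-p(a)\,dQ^a\big)_+$$

to the advantage, where $b$ ranges over the other consistent attributes. If $\{a,b\}$ is not a tie, then $p(a)\ge(1+\rho_i)p(b)$ and the term vanishes. Otherwise the term is at most $p(b)\mathrm{TV}(Q^a,Q^b)\le p(a)w^a+p(b)w^b$. Each pair occurs at most once over all values of $\varphi$, so the total is at most $m\sum_ap(a)w^a$. Now average. ∎

We also use the exponential mechanism [9].

**Lemma 2.** *Let $\mathcal C$ be finite, let each score $u_g(t)$, $g\in\mathcal C$, change by at most $1$ when one attribute changes, and let $Q_t(g)\propto e^{\varepsilon u_g(t)}$ with $0<\varepsilon\le1/4$. The shortfall of the selected score from the maximum has mean at most $\log|\mathcal C|/\varepsilon$, and it is at least $x$ with probability at most $|\mathcal C|e^{-\varepsilon x}$. If $t,t'$ differ in one place, then*

$$Q_t\le(1+4\varepsilon)Q_{t'},\qquad \mathrm{TV}(Q_t,Q_{t'})\le2\varepsilon\,Q_t\{g:u_g(t)\ne u_g(t')\}.$$

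*Proof.* All but the last claim are standard, using $e^{2\varepsilon}\le1+4\varepsilon$. Put $X(g)=e^{\varepsilon(u_g(t')-u_g(t))}$. With expectations under $Q_t$,

$$\mathrm{TV}(Q_t,Q_{t'})=\frac{\mathbb E|X-\mathbb EX|}{2\,\mathbb EX}\le\frac{\mathbb E|X-1|}{\mathbb EX}\le e^\varepsilon(e^\varepsilon-1)\,Q_t\{X\ne1\},$$

and $e^\varepsilon(e^\varepsilon-1)\le2\varepsilon$. ∎

## 3 Negligible Attribute Advantage

### 3.1 Merging tied values

We first build a scoring rule under which a good estimate gives *exactly* equal probabilities to nearly tied values. For $\sigma>0$, a *report* is a vector $r\in(\sigma\mathbb Z\cap[0,1])^m$. It *splits* $\{a,b\}$ if $r_a\ne r_b$. Let $\mathrm{sep}(r)$ count the split pairs, and define the gain and regret

$$G(r,p)=\langle r,p\rangle-\tfrac12\|r\|_2^2-\sigma^2\,\mathrm{sep}(r),\qquad \mathrm{reg}(r,p)=\max_{r'}G(r',p)-G(r,p).$$

The regret is $1$-Lipschitz in $p$ for the $\ell_1$ norm. If $r$ does not split $\{a,b\}$, moving mass between $a$ and $b$ leaves $G(r,\cdot)$ unchanged. Throughout, we choose among equal maximizers by a fixed order.

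**Lemma 3.**

1. *If $r$ splits $\{a,b\}$, then $\mathrm{reg}(r,p)\ge\sigma^2-\frac12|r_a-r_b|\,|p_a-p_b|$.*
2. *If $p\in[-\sigma,1+\sigma]^m$, then $\|r-p\|_2^2\le2\,\mathrm{reg}(r,p)+3m^2\sigma^2$.*

*Proof.* (1) Obtain $r'$ from $r$ by setting coordinate $a$ to $r_b$, and $r''$ by setting coordinate $b$ to $r_a$. Their squared norms sum to $2\|r\|_2^2$. Suppose that $r_a$ occurs $j$ times in $r$ and $r_b$ occurs $k$ times. The two moves change $\mathrm{sep}$ by $j-1-k$ and $k-1-j$, which sum to $-2$. Hence

$$G(r',p)+G(r'',p)-2G(r,p)=2\sigma^2-(r_a-r_b)(p_a-p_b).$$

The left side is at most $2\,\mathrm{reg}(r,p)$.

(2) We have $G(r,p)=\frac12\|p\|_2^2-\frac12\|r-p\|_2^2-\sigma^2\mathrm{sep}(r)$. Comparing with a report within $2\sigma$ of $p$ in every coordinate gives $\|r-p\|_2^2\le2\,\mathrm{reg}(r,p)+4m\sigma^2+m(m-1)\sigma^2$. ∎

**Algorithm 1 (Noise, then merge).** The inputs are a partition of $V$ into $N$ cells, $\omega\ge0$ and $\gamma\in(0,1/2]$. On a cell with no training points, output $0$. On a cell with $k\ge1$ points:

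1. Set $\rho=\omega+C\sqrt{\log(1/\gamma)/k}$, where $C=C(m)$ is large, and set $\sigma=10m\rho$.
2. Add independent Laplace noise of scale $4/(\rho k)$ to each empirical attribute frequency, obtaining $\tilde p$.
3. Output the report that maximizes $G(r,\tilde p)$.

**Theorem 1.** *Suppose that $\|f(v)-f(v')\|_1\le\omega$ whenever $v,v'$ share a cell. Then Algorithm 1 has informed advantage at most $\gamma$ and expected error at most*

$$O_m\Big(\omega+\sqrt{N\log(1/\gamma)/n}\Big)+\gamma.$$

*Proof.* If $\sigma>1$, the only report is $0$, so the cell reveals nothing and has error $1=O_m(\rho)$. Consider a cell with $\sigma\le1$. Changing one attribute moves the frequencies by $2/k$ in $\ell_1$, so output probabilities change by a factor of at most $e^{\rho/2}\le1+\rho$.

Call the cell *typical* if the sampling error of its frequencies and the added noise both have $\ell_1$ norm at most $\rho$. By Hoeffding's inequality over subsets of $[m]$ and the Laplace tail, this fails with probability at most

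$$2^me^{-k\rho^2/2}+me^{-k\rho^2/(4m)}\le\gamma/m.$$

In a typical cell, $\|\tilde p-f(v)\|_1\le3\rho$ for every $v$ in the cell. A tie $\{a,b\}$ at any of its records therefore has $x:=|\tilde p_a-\tilde p_b|\le4\rho=0.4\sigma/m$. By Lemma 3(2), the output satisfies $|r_a-r_b|\le x+3m\sigma$. Since $x(x+3m\sigma)<2\sigma^2$, Lemma 3(1) shows that it does not split the tie.

Let $w_i(t)$ be the probability over the noise that the report of $i$'s cell splits a tie at $i$. Run the algorithm with the same noise on two inputs that differ by such a tie. If neither output splits it, both outputs are maximizers on both inputs, so they coincide. Thus Lemma 1 applies, and $\mathbb Ew_i\le\gamma/m$ gives the privacy bound.

A typical cell has error $O_m(\rho)$ by Lemma 3(2). Errors never exceed $m$, so atypical cells contribute at most $\gamma$. If $k$ counts the training points in the cell of a fresh point, exchangeability gives $\mathbb E[1/(k+1)]\le N/(n+1)$. Jensen's inequality completes the proof. ∎

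Theorem 1 has three consequences.

- **Totally bounded classes.** Take a finite $\omega/4$-cover in the supremum norm, and partition $V$ into finitely many cells on which each member varies by at most $\omega/2$. Choosing $\omega$ and $c$ small and $\gamma=e^{-cn}$ gives an $\alpha$-accurate learner with advantage $e^{-cn}$ for large $n$.
- **Contingency tables.** Let $t$ be the entire record and $V$ a single point. The table is released with error $O_m(\sqrt{\log(1/\gamma)/n})+\gamma$. Every field is protected at once, under every population.
- **Lipschitz classes on $[0,1]^d$.** A grid gives error $O((\log(1/\gamma)/n)^{1/(d+2)})+\gamma$. This is the non-private minimax rate with $n$ replaced by $n/\log(1/\gamma)$.

### 3.2 Polynomial sample size

The number of cells may be exponential in the dimension. For a binary attribute this cost can be avoided. Write $t\in\{\pm1\}$ and identify $f(v)$ with the *bias* $\mathbb E[t\mid v]$. The $\ell_1$ distance becomes $|f(v)-g(v)|$, and a tie at threshold $\beta$ means $|f(v)|\le\beta$.

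Following Russo and Van Roy [10], call $v_1,\dots,v_k$ a *$\beta$-eluder sequence* if for each $j$ there are $g,g'\in\mathcal F$ with $\sum_{l<j}(g(v_l)-g'(v_l))^2\le\beta^2$ and $|g(v_j)-g'(v_j)|>\beta$.

Set $\beta=\alpha^2/100$, and let the integer $E\ge1$ bound the length of such sequences. Put $\eta=\beta/\sqrt E$ and $K=\eta^2n$. Abbreviate $g(v_i)$ to $g_i$, and let $\|g\|_n^2=\frac1n\sum_i g_i^2$.

**Algorithm 2 (Prune, then test).**

1. Using only the $v_i$, choose a smallest $\eta/8$-cover $\mathcal C$.
2. For each $g\in\mathcal C$, start with $W_g=\{i:|g_i|>2\beta\}$. Look for $g'\in\mathcal F$ such that $J=\{i\in W_g:|g'_i-g_i|>\eta\}$ has at most $K$ elements and contains a *witness* $i$ with $|g_i'-g_i|>\beta$. Delete $J$ from $W_g$, and repeat until no such $g'$ exists.
3. Compute the misfit statistic
$$T_g(t)=\max_{h\in\mathcal C}\sum_{i\in W_g:\ |h_i-g_i|>3\eta/4}\big[\mathrm{sgn}(h_i-g_i)(t_i-g_i)-\eta/4\big].$$
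4. Select $g$ by the exponential mechanism with $\varepsilon=\beta/4$ and score
$$u_g(t)=\tfrac{\eta K}{16}\|g\|_n^2-\tfrac12\big(T_g(t)-\tfrac{\eta K}{32}\big)_+.$$

**Theorem 2.** *Let $0<\gamma\le1$ and $H=H(\eta/8,n)$. If*

$$n\ge128\,\beta^{-6}E^2\Big(2H+\log\frac{30}{\alpha\gamma}\Big),$$

*then Algorithm 2 is $\alpha$-accurate and has informed advantage at most $\gamma$ whenever $f\in\mathcal F$.*

*Proof.* Suppose that Step 2 runs for $E+1$ rounds on some $g$. The function $g'$ of each round is within $\eta$ of $g$ at all later witnesses, and $E\eta^2=\beta^2$. So the witnesses in reverse order form an eluder sequence of length $E+1$, which is impossible. At most $EK=\beta^2n$ indices are therefore deleted.

For a pair $(g,h)$, let $U$ be the index set of the sum in Step 3. By Hoeffding's inequality, this sum is within $\eta|U|/8+\eta K/32$ of its mean, except with probability $2e^{-\eta^2K/128}$. Assume this for all pairs, and let $h^*\in\mathcal C$ be within $\eta/8$ of $f$ on the sample.

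For $g=h^*$, every summand has mean at most $-\eta/8$. Hence $T_{h^*}\le\eta K/32$ and $u_{h^*}=\frac{\eta K}{16}\|h^*\|_n^2\ge0$.

Call $g$ *bad* if $|f_i-g_i|>\eta$ at more than $K$ indices of $W_g$. For $h=h^*$, the set $U$ contains those indices, and every summand has mean at least $3\eta/8$. So a bad $g$ has $T_g\ge7\eta K/32$ and $u_g\le-\eta K/32$.

The scores have sensitivity $1$. By Lemma 2, the selected $g$ satisfies $u_g>u_{h^*}-\beta^2\eta K/32$, except with total probability

$$\delta\le2e^{2H-\eta^2K/128}+e^{H-\beta^3\eta K/128}\le3e^{2H-\beta^6n/(128E^2)}\le\alpha\gamma/10.$$

Such a $g$ is not bad, and $\|g\|_n^2\ge\|h^*\|_n^2-\beta^2/2$.

*Privacy.* If $g$ is not bad, the stopping condition of Step 2, applied to $g'=f$, gives $|f_i-g_i|\le\beta$ throughout $W_g$. Thus $|f_i|>\beta$ on $W_g$, and $u_g$ depends on no tied attribute. By Lemma 2, Lemma 1 applies with $\rho_i=\beta$ and $w_i(t)=2\varepsilon Q_t\{\text{bad}\}$. The advantage is at most $\beta\delta\le\gamma$.

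*Accuracy.* For such a $g$, the product $|g_i(g_i-f_i)|$ is at most $4\beta$ on undeleted indices and at most $2$ on deleted ones. Therefore

$$\|g-f\|_n^2=\|f\|_n^2-\|g\|_n^2+\tfrac2n\textstyle\sum_ig_i(g_i-f_i)\le\tfrac\eta4+\tfrac{\beta^2}2+8\beta+4\beta^2\le9\beta.$$

So $\mathbb E\,d_n(g)\le0.3\alpha+2\delta\le\alpha/2$, and (1) at scale $\eta/8$ finishes the proof. ∎

For logistic regression in $\mathbb R^d$ with weights and inputs of bounded norm, $E=O(d\log(1/\beta))$ [10] and $H=O(d\log(1/\eta))$. At fixed accuracy, $\tilde O(d^3)+O(d^2\log(1/\gamma))$ records suffice.

## 4 Attribute Advantage for General Classes

Algorithms 1 and 2 avoid all ties with overwhelming probability. For a general class we aim to avoid all but polylogarithmically many.

It is not enough to fit one member of a cover under the gain $G$. The cover has approximation error $\eta n$, and an optimizer may split many ties in exchange for a better fit elsewhere. We instead allow a sequence of revisions with increasing fees. At an optimum, each revision roughly halves the number of poor reports.

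Use the gain $G$ with $\sigma=\alpha/(10m^{3/2})$, and set

$$\kappa=\sigma^2,\qquad R=\lceil\log_2n\rceil,\qquad\lambda=\frac{\kappa^2}{R+1},\qquad\eta=\frac{\lambda}{14},$$

$$H=1+H(\eta,n),\qquad L=(2R+3)H+\log(4n),\qquad\varepsilon=\frac{H}{\kappa^2n}.$$

Let $e_a$ denote the $a$-th unit vector.

**Algorithm 3 (Revision lists).**

1. Using only the $v_i$, choose a smallest $\eta$-cover $\mathcal C$.
2. For $g\in\mathcal C$, put $G_i^g(r,p)=G(r,p)-\frac{\kappa}{4m}\|r-g(v_i)\|_1$. Let $\mathrm{reg}_i^g$ be the corresponding regret.
3. Each list $h=(h_0,\dots,h_R)\in\mathcal C^{R+1}$ assigns reports as follows. Let $r_i^0$ maximize $G_i^g(\cdot,h_0(v_i))$. At stage $k=1,\dots,R$, check whether $\mathrm{reg}_i^g(r_i^{k-1},h_k(v_i))>k\lambda$. If so, *revise*: let $r_i^k$ maximize $G_i^g(\cdot,h_k(v_i))$, and pay the fee $k\lambda$. Otherwise keep $r_i^k=r_i^{k-1}$.
4. Let $\Phi_g(h,t)$ be $\sum_iG_i^g(r_i^R,e_{t_i})$ minus all fees, and let $u_g(t)=\max_h\Phi_g(h,t)$.
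5. Select $g$ by the exponential mechanism with parameter $\varepsilon$.

The reports and fees of a given list do not depend on $t$, and each score has sensitivity $1$.

**Theorem 3.** *If $n\ge L/\kappa^4$, then Algorithm 3 is $\alpha$-accurate. Whenever $f\in\mathcal F$, its informed advantage is*

$$O_m\!\left(\frac{H^2\log^3n}{\alpha^{12}\,n^2}\right).$$

*For a class of polynomial entropy and fixed $\alpha$, this is $\mathrm{polylog}(n)/n^2$.*

*Proof.* Let $h^*\in\mathcal C$ be within $\eta$ of $f$ on the sample. Define

$$U(g)=\sum_i\max_rG_i^g(r,p_i),\qquad Z_g(h)=\sum_i\langle r_i^R,e_{t_i}-p_i\rangle.$$

The *cost* of index $i$ is $\mathrm{reg}_i^g(r_i^R,p_i)$ plus its fees. Then

$$\Phi_g(h,t)=U(g)-(\text{total cost of }h)+Z_g(h).\tag{2}$$

*Step 1: concentration.* Let $\mathrm{dist}(h,h')$ count the indices at which the final reports of two lists differ. By Hoeffding's inequality and a union bound over at most $e^{(2R+3)H}$ triples, with probability at least $1-1/n$ all $g,h,h'$ satisfy

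$$Z_g(h)-Z_g(h')\le\eta\,\mathrm{dist}(h,h')+L/\eta,\qquad|Z_g(h)|\le\sqrt{nL}.\tag{3}$$

Indeed, the first difference has $\mathrm{dist}(h,h')$ independent centered terms, each of range at most $2$, so it exceeds its bound with probability at most $e^{-2L}$. The second bound fails with probability at most $2e^{-2L}$.

*Step 2: an optimal list has few poor reports.* Assume (3). Fix $g$ and a maximizing list $h$, and let

$$B_k=\{i:\mathrm{reg}_i^g(r_i^k,p_i)>(k+\tfrac12)\lambda\}.$$

We claim that, for $1\le k\le R$,

$$|B_k|\le\tfrac12|B_{k-1}|+L/(6\eta^2).\tag{4}$$

Compare $h$ with $h'=(h_0,\dots,h_{k-1},h^*,\dots,h^*)$. Because the thresholds increase, $h'$ makes no revision after stage $k$. Let $c_i,c_i'$ be the two costs at $i$, excluding the common fees paid before stage $k$. Put $x_i=\mathrm{reg}_i^g(r_i^{k-1},p_i)$. Regrets at $p_i$ and at $h^*(v_i)$ differ by at most $\eta$.

- Suppose $i\notin B_{k-1}$. Then $x_i\le(k-\frac12)\lambda$, so $h'$ does not revise and $c_i'=x_i$. If $h$ revises at some stage $\ge k$, then $c_i\ge k\lambda\ge c_i'+\lambda/2$. If it does not, the final reports and costs agree, and $i\notin B_k$.
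- Suppose $i\in B_{k-1}$. If $h'$ revises, then $c_i'\le k\lambda+\eta$ and $x_i>k\lambda-\eta$. If it does not, then $c_i'=x_i\le k\lambda+\eta$. In both cases $c_i'\le\min(x_i,k\lambda)+2\eta$, while always $c_i\ge\min(x_i,k\lambda)$. If also $i\in B_k$, then $h$ either keeps $r_i^k$ or pays a later fee, so $c_i\ge(k+\frac12)\lambda$.

Let $J$ consist of $B_k\cap B_{k-1}$ and the indices outside $B_{k-1}$ that $h$ revises at a stage $\ge k$. Then $B_k\subseteq J$ and $\mathrm{dist}(h,h')\le|J|+|B_{k-1}|$. Since $\lambda/2=7\eta$, the two cases, the optimality of $h$, (2) and (3) give

$$7\eta|J|-2\eta|B_{k-1}|\le\sum_i(c_i-c_i')\le\eta|J|+\eta|B_{k-1}|+L/\eta.$$

This proves (4). Iterating from $|B_0|\le n$ yields $|B_R|\le1+L/(3\eta^2)$.

*Step 3: privacy.* Take $\rho_i=\kappa$. Since $\varepsilon\le\kappa^2\le\kappa/4$, the first condition of Lemma 1 holds. The term subtracted in $G_i^g$ lies in $[0,\kappa/4]$. By Lemma 3(1), a report that splits a tie at $i$ therefore has

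$$\mathrm{reg}_i^g(r,p_i)\ge\kappa/2-\kappa/4>(R+\tfrac12)\lambda.$$

For every $g$ and $t$, fix a maximizing list and write $B(g,t)$ for its set $B_R$. Suppose that $t,t'$ differ by a tie at $i$, and that $i\notin B(g,t)\cup B(g,t')$. Neither maximizing list splits the tie. Each thus has the same value on both inputs, and $u_g(t)=u_g(t')$.

By Lemma 2 and $Q_t\le2Q_{t'}$, the second condition of Lemma 1 holds with $w_i(t)=4\varepsilon\,Q_t\{g:i\in B(g,t)\}$. Allowing for the failure of (3), the advantage is at most

$$\frac{4\varepsilon m}{n}\Big(2+\frac L{3\eta^2}\Big)=O\Big(\frac{mHL}{\kappa^2\eta^2n^2}\Big),$$

which is the stated bound.

*Step 4: accuracy.* Assume (3). Costs are nonnegative, and the list $(h^*,\dots,h^*)$ has total cost at most $\eta n$. So

$$U(g)-\eta n-\sqrt{nL}\le u_g(t)\le U(g)+\sqrt{nL}.$$

Any maximizer $r$ of $G(\cdot,p_i)$ or $G_i^g(\cdot,p_i)$ has $\mathrm{reg}(r,p_i)\le\kappa/4$. Lemma 3(2) gives $\|r-p_i\|_1\le2m^{3/2}\sigma=\alpha/5$. With $U_0=\sum_i\max_rG(r,p_i)$, it follows that

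$$\Big|\frac{4m}{\kappa n}\big(U_0-U(g)\big)-d_n(g)\Big|\le\frac\alpha5.$$

Compare the selected $g$ with $h^*$ using Lemma 2. Over the selection,

$$\mathbb E\,d_n(g)\le\eta+\frac{2\alpha}5+\frac{4m}\kappa\Big(\eta+2\sqrt{L/n}+\frac H{\varepsilon n}\Big)\le\eta+\frac{2\alpha}5+16m\kappa\le\frac\alpha2.$$

The failure of (3) adds at most $2/n$, and (1) adds at most $8\kappa^2$. The total is below $\alpha$. ∎

## 5 Unavoidable Attacks

In this section $\mathcal F$ is closed under noise. We use only two attribute values, written $\pm1$, and describe conditional laws by their biases. The class contains every constant bias. For $f\in\mathcal F$, $a\in[m]$ and $c,s\in[0,1]$, it also contains the bias $s(f_a-c)$. To see this, send the value $a$ to a sign of mean $s(1-c)$, and all other values to a sign of mean $-sc$.

Let $P_D$ be the law of $A_S$. Let $P_D^{v,\pm}$ be its law when a uniformly random position holds $(v,\pm1)$ and the other records are drawn from $D$. The *influence* of the attribute at $v$ is

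$$\mathrm{Inf}(D,v)=\mathrm{TV}(P_D^{v,+},P_D^{v,-}).$$

**Adversary 1 (Tie breaker).** Given a point $v$ and a set $O$ of outputs, make the Bayes guess everywhere except at $v$. At $v$, guess $+1$ if $A_S\in O$ and $-1$ otherwise.

At $v$, this adversary succeeds with probability $\frac{1+f(v)}2P_D^{v,+}(O)+\frac{1-f(v)}2(1-P_D^{v,-}(O))$. The Bayes guess succeeds with probability $(1+|f(v)|)/2$. Optimizing over $O$ gives

$$\mathsf{Adv}^{\mathsf A}(A,n,D)\ge\mu(v)\big(\tfrac12\mathrm{Inf}(D,v)-|f(v)|\big).\tag{5}$$

**Lemma 4.** *Let $\mu$ have finite support, let $f^s$, $s\in[0,1]$, be a piecewise linear path of biases, and put $D_s=(\mu,f^s)$. Then*

$$\mathrm{TV}(P_{D_0},P_{D_1})\le\frac n2\int_0^1\mathbb E_{v\sim\mu}\big[|\partial_sf^s(v)|\,\mathrm{Inf}(D_s,v)\big]\,ds.$$

*If $A$ is $\alpha$-accurate and $f^0,f^1\in\mathcal F$ have $L_1(\mu)$ distance $\Delta>0$, the left side is at least $1-4\alpha/\Delta$.*

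*Proof.* Differentiating the product measure gives

$$\partial_sP_{D_s}(O)=\tfrac n2\,\mathbb E_{v\sim\mu}\big[\partial_sf^s(v)\,\big(P_{D_s}^{v,+}(O)-P_{D_s}^{v,-}(O)\big)\big].$$

This proves the first claim. For the second, consider the event that $\hat f$ is at distance less than $\Delta/2$ from $f^0$. By Markov's inequality, it has probability at least $1-2\alpha/\Delta$ under $D_0$ and at most $2\alpha/\Delta$ under $D_1$. ∎

### 5.1 Membership, and populations outside the class

**Theorem 4.** *Let $A$ be $\alpha$-accurate with $\alpha\le1/32$.*

1. *Some population with $f\in\mathcal F$ has $\mathsf{Adv}^{\mathsf M}\ge1/n$.*
2. *If $V$ is infinite, some population, possibly outside $\mathcal F$, has $\mathsf{Adv}^{\mathsf A}\ge1/(2n)$.*

*Proof.* Let $\mu$ be uniform on $N$ points. Apply Lemma 4 to the constant biases from $0$ to $1/2$. For some $b\in[0,1/2]$, the population $D=(\mu,b)$ satisfies $\mathbb E_v\mathrm{Inf}(D,v)\ge3/n$.

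For (1), take $N=1$. The membership advantage is $\frac{1-b^2}2\mathrm{Inf}(D,v)\ge1/n$.

For (2), take $N=2n^3$, and let $O_v$ attain $\mathrm{Inf}(D,v)$. Mark each point independently with probability $1/2$. Give marked points bias $0$ and the others bias $2b$. Run Adversary 1 with $O_v$ at every marked point $v$.

Condition on the target's point being marked. If the $n$ sampled points are distinct, then, averaged over the other marks, the other attributes are independent with bias $b$. A collision has probability at most $n^2/N$. The advantage, averaged over all marks, is therefore at least $\frac14(3/n-2n^2/N)=1/(2n)$. Some marking attains this value. ∎

### 5.2 Hidden ties

We first extract a simple pattern from any class that is not totally bounded. The argument is a real-valued form of the Ramsey argument that produces stars or thresholds in [11].

**Lemma 5.** *If $\mathcal F$ is not totally bounded, there are $b\ne0$ and $b'$ in $[-1,1]$ with the following property. For every $N$ and $\delta>0$, there are distinct points $v_1,\dots,v_N$ and biases $f_1,\dots,f_N\in\mathcal F$ such that $f_i(v_j)$ is within $\delta$ of*

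$$b\ \text{ if }j<i,\qquad0\ \text{ if }j=i,\qquad b'\ \text{ if }j>i.$$

*Proof.* For some $a$ and $\beta>0$, the functions $\{f_a:f\in\mathcal F\}$ contain an infinite family with pairwise supremum distances greater than $\beta$. Given $v_1,\dots,v_{i-1}$, the pigeonhole principle yields distinct members $g_i,\tilde g_i$ that agree within $1/i$ on these points. Choose $v_i$ where they differ by more than $\beta$. After finitely many steps the chosen points are all new.

Apply Ramsey's theorem to successively finer discretizations of $[0,1]$, keeping nested infinite index sets. We obtain limits $(c_-,c_0,c_+)$ such that, for every $\delta$, on some infinite index set $g_i(v_j)$ is within $\delta$ of $c_-$, $c_0$ or $c_+$ according as $j<i$, $j=i$ or $j>i$. On the same sets we obtain limits $(\tilde c_-,\tilde c_0,\tilde c_+)$ for the $\tilde g_i$.

By construction $c_-=\tilde c_-$ and $c_0\ne\tilde c_0$. Exchanging the two sequences if necessary, $c_0\ne c_-$. The biases $g_i-c_0$ lie in $\mathcal F$ and have the required pattern. ∎

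**Theorem 5.** *Suppose that $\mathcal F$ is not totally bounded. There is $\alpha_0>0$ such that, for all large $n$, every $\alpha_0$-accurate learner has*

$$\mathsf{Adv}^{\mathsf A}(A,n,D)\ge n^{-2}\,2^{-O(\sqrt{\log n})}$$

*for some population $D$ with $f\in\mathcal F$.*

The proof first places a tie at a very rare point with influence $\Omega(1/n)$. It then raises the mass of that point to nearly $1/n$ while losing only a factor $n^{o(1)}$ in influence.

*Proof.* Apply Lemma 5 with $N=n^{10}$ and $\delta=n^{-10}$, and let $\mu$ be uniform on the $N$ points. Define a path of biases on these points as follows.

- If $b\ne b'$, start at the constant $b'$. Move the value at $v_1$ linearly to $b$, then the value at $v_2$, and so on. While $v_i$ moves, the path is within $\delta$ of $f_i$ at all other points. Put $\Delta=|b-b'|$.
- If $b=b'$, use the constants $sb$ for $s\in[0,1]$. For every $i$, this path is within $\delta$ of $sf_i\in\mathcal F$ away from $v_i$. Put $\Delta=|b|$.

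In both cases the path has $L_1(\mu)$ length $\Delta\le2$, and its endpoints are at distance $\Delta$. Whenever a point $v$ is moving, some $f\in\mathcal F$ with $|f(v)|\le\delta$ lies within $3\delta$ of the path in $L_1(\mu)$. Both endpoints are also within $3\delta$ of members of $\mathcal F$. Changing the bias by $3\delta$ in $L_1(\mu)$ changes each of $P_D$ and $P_D^{v,\pm}$ by $O(n\delta)$ in total variation.

Take $\alpha_0=\Delta/20$. For large $n$, the second part of Lemma 4 shows that the output laws at the endpoints have distance at least $1/2$. By the first part, at some time a moving point $v$ has influence at least $1/(2n)$. Passing to the nearby member of $\mathcal F$, we obtain $f\in\mathcal F$ with

$$|f(v)|\le\delta,\qquad\mathrm{Inf}((\mu,f),v)\ge1/(3n).$$

Let $O$ attain this influence. For $x\in[0,1]$, let $\mu_x$ be $(1-x)\mu$ plus mass $x$ at $v$, and put $D(x)=(\mu_x,f)$. The conditional law is still $f\in\mathcal F$. Define

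$$q(x)=P_{D(x)}^{v,+}(O)-P_{D(x)}^{v,-}(O).$$

Conditioning on how many other records come from the added mass gives

$$q(x)=\sum_{j=0}^{n-1}\binom{n-1}jx^j(1-x)^{n-1-j}a_j,\qquad|a_j|\le1.$$

Hence $|q^{(k)}|\le(2n)^k$ on $[0,1]$. Set $k=\lceil\sqrt{\log_2n}\rceil$ and $\tau=(6n)^{-1/k}/(2n)$, so that $k\tau\le1$. The $k$-th finite difference satisfies

$$\Big|\sum_{j=0}^k(-1)^j\binom kj\,q(j\tau)\Big|\le(2n\tau)^k=\frac1{6n}.$$

Since $q(0)\ge1/(3n)$, some $j\ge1$ has $|q(j\tau)|\ge2^{-k}/(6n)$. By (5), the advantage on $D(j\tau)$ is at least

$$\tau\Big(\frac{2^{-k}}{12n}-\delta\Big)=n^{-2}\,2^{-O(\sqrt{\log n})}.\qquad∎$$

## 6 Connection Between Membership and Attribute Inference

Fix $\mathcal F$ and $\alpha$. Let $\mathsf{Mem}_n$ and $\mathsf{Att}_n$ be the infimum, over $\alpha$-accurate learners, of the worst membership and attribute advantage over populations with $f\in\mathcal F$. Define $\mathsf{Att}_n^{\rm all}$ in the same way, with the worst advantage taken over all populations.

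**Theorem 6.** *Let $\mathcal F$ have polynomial entropy and be closed under noise. For every sufficiently small fixed $\alpha>0$, as $n\to\infty$,*

$$\mathsf{Mem}_n=\Theta(1/n),\qquad\mathsf{Att}_n\ \begin{cases}\le e^{-\Omega(n)}&\text{if }\mathcal F\text{ is totally bounded},\\=n^{-2+o(1)}&\text{otherwise.}\end{cases}$$

*If $V$ is infinite, then $\mathsf{Att}_n^{\rm all}=\Theta(1/n)$. The same statements hold for informed advantage, for which the totally bounded rate is exactly $e^{-\Theta(n)}$.*

*Proof.* Theorem 3 gives an $\alpha$-accurate learner at some fixed sample size $n_0$. Running it on the first $n_0$ records makes every advantage at most $n_0/n$, under every population. Theorem 4 gives the matching lower bounds. The claims about $\mathsf{Att}_n$ follow from Theorems 1, 3 and 5.

For the last claim, let $\mu$ be a point mass. Accuracy at biases $0$ and $1/2$ implies that two vectors in $\{\pm1\}^n$ give output laws at distance at least $1/2$. So two neighboring vectors give laws at distance at least $1/(2n)$. Under bias $0$, this pair alone gives informed advantage at least $2^{-n}/(2n^2)$. ∎

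After closure under noise, the exponential case includes Hölder balls on bounded domains, and logistic models and fixed-size ReLU networks with bounded inputs and weights. The quadratic case includes decision trees of bounded size with real thresholds, and bounded linear predictors on the unit ball of an infinite-dimensional Hilbert space.

Theorem 6 also separates the two definitions of attribute advantage in [3]. Under the member-versus-non-member definition, their Theorem 7 turns membership advantage into attribute advantage at the loss of a factor $m$. The optimum under that definition is therefore always $\Omega(1/n)$, even when no attacker can noticeably improve on the Bayes guess.

The upper bounds extend to other learning tasks through partially synthetic data [12].

**Corollary 7.** *Let $B$ be any training algorithm with expected excess risk at most $\xi$ on every population, for a loss in $[0,1]$. With $n$ additional records, $B$ can be run so that, whenever $f\in\mathcal F$, its expected excess risk is at most $\xi+2\alpha$ and its informed attribute advantage obeys the upper bound for $\mathsf{Att}_n$ in Theorem 6. This holds even if $B$ colludes with the adversary.*

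*Proof.* Learn $\hat f$ from the $n$ additional records. Project each value onto the probability simplex in $\ell_1$, which at most doubles the error. In the remaining records, replace $t$ by a draw from $\hat f(v)$, and run $B$.

Given $\hat f$, the input to $B$ is i.i.d. from $\hat D=(\mu,\hat f)$, and $\mathbb E\,\mathrm{TV}(D,\hat D)\le\alpha$. Every risk under $\hat D$ is within $\mathrm{TV}(D,\hat D)$ of the corresponding risk under $D$, which gives the accuracy claim. The additional records affect the result only through $\hat f$. The true attributes of the other records are never read. ∎

## 7 Related Work

### 7.1 Privacy and statistical summaries

Dwork et al. [6] introduced the Laplace mechanism and the argument that useful statistics must leak a non-negligible amount. Lemma 4 and Theorem 4(1) are forms of that argument, related to fingerprinting [13], and we claim no novelty for them.

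For a fixed channel, normalized guessing advantage is largest under a uniform prior on two secrets [14]. Our results are consistent with this. The channel from one attribute to the output depends on the other records, and so it can adapt to the population's ties.

The merging rule is in the spirit of Hodges' estimator and of fusion penalties [15]. The tests in Algorithm 2 follow minimum-distance estimation [16].

### 7.2 Privacy and machine learning

**Membership inference.** Attias et al. [17] show that accurate learners for stochastic convex optimization must permit membership inference. Levi and Dagan [18] turn sufficiently precise membership tests into reconstruction attacks when the adversary designs the population. Theorem 4(2) likewise relies on structure in the population that the learner cannot resolve.

**Attribute inference.** Salem et al. [19] study reductions between inference games, and Zhao et al. [4] separate membership inference from a stronger variant that they relate to attribute inference. These works compare attacks against a given algorithm. We compare the least advantages that accurate algorithms can achieve.

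The closest work concerns label privacy. Label-private learners built from covers of the public features appear in [20, 21]. Wu et al. [22] bound the advantage over the Bayes guess under $\varepsilon$-label differential privacy by $1-2/(1+e^\varepsilon)$. With $\varepsilon$ of order $1/n$, this gives $O(1/n)$.

Busa-Fekete et al. [8] compute the advantage of randomized response, which vanishes away from ties. They also prove exponential decay for label aggregation when the labels are independent of the features and their bias is bounded away from zero. These improvements disappear at ties. Theorems 1–3 hold uniformly over the class, including populations in which any fraction of the records are tied.

## 8 Conclusion and Future Directions

For noise-closed classes of polynomial entropy, we determined the optimal order of attribute advantage over the Bayes simulator. It is exponentially small for totally bounded classes and $n^{-2+o(1)}$ for all others. Membership advantage is $\Theta(1/n)$ in both cases.

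The guarantees have limits. They concern the probability of a correct guess, while changes in the adversary's confidence are bounded only by the factor $1+\rho_i$ of Lemma 1. The fields in $v$ are treated as public. Algorithms 2 and 3 search over covers and are not computationally efficient.

Efficient versions of these algorithms would be valuable, as would an extension of Theorem 2 beyond binary attributes. The subpolynomial factor between Theorems 3 and 5 is open. So is the question of when the advantage in Definition 3 can be exactly zero.
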